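\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\mix}{\mathrm{mix}}

\title{Irreducible Glauber Dynamics on Line Graphs\\
Can Be Exponentially Slow with $\Delta-1$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all integers $q$ and $\Delta$ with $q+1\leq\Delta\leq2q-4$, we construct
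$n$-vertex line graphs of maximum degree $\Delta$ on which single-site
Glauber dynamics for proper $q$-colorings is irreducible and has worst-case
mixing time $e^{\Omega_q(n)}$. This covers every pair with $q<\Delta$ for
which irreducibility is possible. If also $8\leq q\leq\Delta-2$, the
coloring space can be connected and have exponential diameter. In the other
direction, we use an inequality of Mizgerd~\cite{Miz} to show that
irreducibility implies polynomial mixing on line graphs when
$q=\Delta+1\geq4$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Glauber chain samples a proper $q$-coloring of a graph by repeatedly
resampling the color of one random vertex. On a line graph $G=L(H)$, it
samples an edge coloring of the root graph $H$. We write $n$ and $\Delta$
for the number of vertices and the maximum degree of $G$, and $d$ for the
maximum degree of $H$. Root graphs are finite and simple.

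Haqi~\cite{Haqi} proved that on line graphs the chain mixes in
$O_\Delta(n\log n)$ steps when $q\geq\Delta+5$. Mizgerd~\cite{Miz} has since
proved polynomial mixing on all graphs when $q\geq\Delta+2$. The usual reason
for stopping at $\Delta+2$ is that the chain may be reducible with fewer
colors. That obstruction says nothing about instances whose coloring space
is connected. For edge colorings of trees it is the only obstruction: the
chain mixes in polynomial time as soon as $q\geq d+1$~\cite{DHP}, which can
be as few as $\Delta/2+2$ colors. This leads to the following question.

\begin{question}
\label{q:main}
For which pairs $(q,\Delta)$ does the Glauber chain mix in polynomial time
on every line graph of maximum degree $\Delta$ on which it is irreducible?
\end{question}

For $\Delta\geq3$, we answer this in every case except $q=\Delta$.

\subsection{Results}

Let $P_\GL$ denote the transition matrix of the chain. Suppose
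$\Delta\geq\max\{3,2q-3\}$. Then some vertex of $H$ has degree at least $q$,
so either there is no coloring or the edges at that vertex can never be
recolored. Question~\ref{q:main} therefore concerns $\Delta\leq2q-4$.

\begin{theorem}[Main theorem]
\label{thm:main}
For every integer $q\geq5$ there is $c_q>0$ with the following property.
Let $q+1\leq\Delta\leq2q-4$. For all sufficiently large $n$, there is a
simple bipartite graph $H$ with $n$ edges and maximum degree
$\lceil\Delta/2\rceil+1$ such that $L(H)$ has maximum degree $\Delta$, the
Glauber chain on its proper $q$-colorings is irreducible, and
\begin{equation}
 \gap(P_\GL)\leq e^{-c_qn},\qquad t_\mix(P_\GL,1/4)\geq e^{c_qn}.
 \label{eq:main}
\end{equation}
\end{theorem}

The theorem is about ordinary colorings, with no lists or pinnings. It shows
that the constant $5$ in Haqi's theorem cannot be lowered to $-1$, even if
one assumes connectivity and asks only for subexponential mixing. In terms
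of the root degree, it applies with $q=2d-3$ for every $d\geq4$.

With one color fewer, the obstruction no longer depends on the transition
probabilities.

\begin{theorem}
\label{thm:diameter}
Let $q\geq8$ and $q+2\leq\Delta\leq2q-4$. The graphs in
Theorem~\ref{thm:main} can be chosen so that some two colorings are
$e^{\Omega_q(n)}$ single-site recolorings apart. Moreover, for each fixed
$q\geq8$, it is PSPACE-complete to decide whether $P_\GL$ is irreducible,
given a bipartite graph whose line graph has maximum degree at most $q+2$.
\end{theorem}

The last result shows that Theorem~\ref{thm:main} is optimal up to one
color.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that the following holds. If $G$ is
a line graph of maximum degree $\Delta\geq3$, $q=\Delta+1$, and $P_\GL$ is
irreducible, then $\gap(P_\GL)\geq n^{-C}$ and
$t_\mix(P_\GL,1/4)\leq n^C$.
\end{theorem}

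The three theorems are proved in Sections~\ref{sec:gap},
\ref{sec:diameter} and~\ref{sec:upper}. The first two rest on an embedding
theorem proved in Section~\ref{sec:embedding}.

\subsection{Prior work}

For general graphs, Galanis, \v Stefankovi\v c, and Vigoda~\cite{GSV} proved
hardness of approximate counting for even $q$ with $4\leq q<\Delta$.
\L uczak and Vigoda~\cite{LV} proved torpid mixing of Kempe-chain dynamics
on bipartite graphs when $3\leq q<\Delta/(20\log\Delta)$. Neither
construction gives line graphs. For $q>\Delta$, the known lower bounds are
polynomial. Bonamy, Bousquet, and Perarnau~\cite{BBP} obtained a quadratic
bound for non-frozen $(\Delta+1)$-colorings, and
Mizgerd~\cite[Theorem~1.4]{Miz} obtained $\Omega(n^{4/3})$ for $q=\Delta+2$
with growing $\Delta$.

For line graphs, Wang, Zhang, and Zhang~\cite{WZZ} proved rapid mixing with
$(1+o(1))\Delta$ colors, before the additive bound of~\cite{Haqi}. Their
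introduction records the reducibility obstruction for $q<2d$. The path with
three colors is an irreducible instance with mixing time
$\Theta(n^3\log n)$~\cite{DGJ}. We know of no earlier superpolynomial lower
bound for an irreducible instance of $q$-coloring on a line graph.

In reconfiguration, Bonsma and Cereceda~\cite{BC} found colorings at
superpolynomial distance and proved that reachability between two given
colorings is PSPACE-complete. Osawa, Suzuki, Ito, and Zhou~\cite{OSIZ}
proved the latter result for edge colorings. These reductions simulate lists
by permanently frozen subgraphs, so their coloring spaces are disconnected.
Bousquet~\cite{Bou} proved that deciding connectivity of the whole space is
coNP-hard on general graphs for every $q\geq4$.

Several of our ingredients come from earlier work. Frozen colorings are
related to graph covers in~\cite{BBP}, and the edge coloring in
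Section~\ref{sec:layers} is a bipartite version of the Kneser-graph coloring
in~\cite{LMSS}. Moving a recolorable vertex along a path, and exploiting two
neighbors of equal color, are techniques from the study of
$(\Delta+1)$-colorings~\cite{FJP,CCCHK}. Section~\ref{sec:gap} adapts the
chain of cycles that is a standard bad example for matching chains;
see~\cite{JSV}. Section~\ref{sec:diameter} uses gates in the style of
constraint logic~\cite{HD} and a linear-size variant of the long-path
formula of Gopalan, Kolaitis, Maneva, and Papadimitriou~\cite{GKMP}. The
main new ingredient is a way to simulate lists on a line graph without
disconnecting the coloring space.

\subsection{Proof overview}

We first describe a \emph{lock}: a list edge-coloring instance with one
distinguished edge, the \emph{bolt}. We enforce its lists by attaching a
graph that covers two adjacent layers of the hypercube. Coloring each edge
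of this graph by its direction freezes all of them until the bolt moves.

Two facts give irreducibility. Most attached edges have exactly $q-1$
neighbors, and all colorings in which one of these edges can move lie in a
single component. If none can move, then the hexagons of the hypercube force
the lock to have its intended lists, up to a permutation of the colors.
Hence the whole space is connected exactly when the bolt can be released
from every state of the lock; see Section~\ref{sec:embedding}.

It remains to build locks that always open, but slowly. For $q=\Delta-1$, a
single vacancy must cross $k$ stages, each of which halves the number of
configurations. For $q=\Delta-2$, the lock can simulate a walk on the
solutions of an arbitrary $3$-CNF formula.

For $q=\Delta+1$, a recolorable vertex can be brought anywhere by a sequence
of moves with a short description. This lets us simulate Kempe flips with
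polynomial congestion and apply Mizgerd's inequality.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Colorings and Markov chain conventions}

Sections~\ref{sec:embedding}--\ref{sec:diameter} use the language of edge
colorings, where the \emph{neighbors} of an edge are the other edges sharing
an end with it. This section and Section~\ref{sec:upper} use vertex
colorings of $G$.

Let $[q]=\{1,\ldots,q\}$, let $\Omega$ be the set of proper colorings, and
let $\mu$ be uniform on $\Omega$. A \emph{move} changes the color of one
site and keeps the coloring proper. A site is \emph{frozen} in a coloring if
no move changes it. Connectivity and distance in $\Omega$ refer to moves. The
chain $P_\GL$ picks a uniform site and gives it a uniform color among those
not used by its neighbors.

Write $\cE(\varphi,\varphi)=\langle\varphi,(I-P_\GL)\varphi\rangle_\mu$, and
let $\gap(P_\GL)$ be the infimum of $\cE(\varphi,\varphi)/\Var_\mu(\varphi)$
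over nonconstant $\varphi$. The mixing time $t_\mix(P_\GL,1/4)$ is the number
of steps needed to reach total variation distance $1/4$ from the worst
start. Since $P_\GL$ is positive semidefinite, the standard
bounds~\cite[Chapter~12]{LP} for an irreducible chain read
\begin{equation}
 \left(\frac1{\gap(P_\GL)}-1\right)\log2
 \leq t_\mix(P_\GL,1/4)
 \leq\left\lceil\frac{\log(4|\Omega|)}{\gap(P_\GL)}\right\rceil.
 \label{eq:standard}
\end{equation}

We use the following observation repeatedly. A frozen site with at most
$q-1$ neighbors sees each of the other $q-1$ colors exactly once. Any move at
one of its neighbors therefore unfreezes it.

\subsection{Two connectivity criteria}

\begin{lemma}[Folklore; see~\cite{DFFV}]
\label{lem:order}
Suppose the vertices of a graph are ordered so that each vertex $v$ has at
most $|L_v|-2$ later neighbors, where $L_v$ is its list. Then the space of
proper list-colorings is nonempty and connected.
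\end{lemma}
\begin{proof}
Delete the first vertex $v$ and use induction. Every coloring of the rest
extends to $v$. To lift a move of the rest, first give $v$ a color that
differs from the colors of its neighbors and from the new color of that
move. At the end, give $v$ its target color.
\end{proof}

The second criterion is needed only in Section~\ref{sec:upper}.

\begin{theorem}[Cambie et al.~\cite{CCCHK}]
\label{thm:brooks}
Let $F$ be a connected graph of maximum degree at least $3$, with lists
satisfying $|L_v|\geq d_F(v)+1$. All proper list-colorings that have an
unfrozen vertex lie in one component.
\end{theorem}

\subsection{The tree-dynamics inequality of Mizgerd}

This subsection is also needed only in Section~\ref{sec:upper}. For a pair
$\alpha$ of colors, an \emph{$\alpha$-tree} of $\sigma$ is a component of
$G[\sigma^{-1}(\alpha)]$ that is a tree. Let $\sigma^{\alpha,T}$ be obtained
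by exchanging the two colors on the $\alpha$-tree $T$. Let $P_{\alpha,s}$
perform this exchange independently with probability $1/2$ on every
$\alpha$-tree with at most $s$ vertices, and put
$\cT=\sum_\alpha\int_0^\infty(I-P_{\alpha,s})s^{-2}\,ds$. For $q\geq3$,
Mizgerd~\cite[Lemma~2.2 and the proof of Theorem~2.1]{Miz} shows that
\begin{equation}
 \|\cT\varphi\|_\mu^2\geq\frac{q-\Delta}{2}\,
 \langle\varphi,\cT\varphi\rangle_\mu
 \qquad\text{for all }\varphi:\Omega\to\mathbb R.
 \label{eq:mizgerd}
\end{equation}
His Theorem~2.1 assumes $q\geq\Delta+2$, but uses this assumption only
after~\eqref{eq:mizgerd}, to identify the kernel of $\cT$.

Suppose $q=\Delta+1\geq3$ and $P_\GL$ is irreducible. Moves are exchanges on
one-vertex trees, so the kernel of $\cT$ consists of the constants. Thus
$\cT$ has spectral gap at least $1/2$. The Efron--Stein inequality, applied
to each $P_{\alpha,s}$, then gives
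\begin{equation}
 \Var_\mu(\varphi)\leq\frac12\,\E_\mu\sum_{\alpha}\sum_{T}
 \bigl(\varphi(\sigma^{\alpha,T})-\varphi(\sigma)\bigr)^2,
 \label{eq:tree-poincare}
\end{equation}
where $T$ ranges over the $\alpha$-trees of $\sigma$.

\section{Removing lists without losing connectivity}
\label{sec:embedding}

Fix integers $p,r\geq2$ with $q=p+r+1$. The two sides of a bipartite graph
are called left and right.

\begin{definition}
\label{def:lock}
A \emph{lock} consists of the following edges and lists.
\begin{itemize}
\item A simple bipartite graph $K$ with left degrees at most $3$ and right
degrees at most $2$. Its edges have list $[q]$.
\item Pendant edges at vertices of $K$, called \emph{stubs}. A stub has a
list of size $p$ if it is at a left vertex, and of size $r$ if it is at a
right vertex.
\item One further pendant edge at a left vertex, the \emph{bolt}. Its list
is $X^*\cup\{c^*\}$, where $|X^*|=p$ and $c^*\notin X^*$.
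\end{itemize}
Every vertex must have total degree at most $q-1$. A \emph{state} is a proper
list-coloring of all these edges. It is \emph{closed} if the bolt has color
$c^*$, and \emph{open} otherwise. The lock is \emph{solvable} if every closed
state is connected to an open state.
\end{definition}

\begin{theorem}[Embedding]
\label{thm:embedding}
Given a lock with $m$ edges, one can construct, in polynomial time for fixed
$q$, a simple bipartite graph $H$ with $O_q(m)$ edges that contains the edges
of the lock. There is a coloring $\sigma_0$ of the other edges of $H$, using
all $q$ colors, such that the following hold.
\begin{enumerate}
\item[(a)] The vertices of $K$ keep their sides and total degrees. Other left
vertices have degree at most $p+2$, and other right vertices have degree at
most $r+2$.
\item[(b)] For each closed state $\omega$, the coloring $\omega\cup\sigma_0$
of $H$ is proper. Its moves are exactly the moves of $\omega$ in the lock.
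\item[(c)] The space of proper $q$-edge-colorings of $H$ is nonempty. It is
connected if and only if the lock is solvable.
\end{enumerate}
\end{theorem}

\subsection{Two layers of the hypercube}
\label{sec:layers}

Let $\Lambda$ have the $p$-subsets of $[q]$ as right vertices and the
$(p+1)$-subsets as left vertices. For $c\notin S$, join $S$ to $S\cup\{c\}$
by an edge of \emph{direction} $c$. Left vertices have degree $p+1$ and right
vertices have degree $r+1$. Write $D(z)$ for the set of directions at $z$, so
that $D(z)=z$ on the left and $D(z)=[q]\setminus z$ on the right. An edge and
its $q-1$ neighbors have each direction exactly once. Hence every edge is
frozen when edges are colored by direction.

The graph $\Lambda$ is connected and has no $4$-cycle. For a $(p-1)$-set $R$
and distinct $a,b,c\notin R$, the six sets strictly between $R$ and
$R\cup\{a,b,c\}$ form a \emph{hexagon}. Its opposite edges have equal
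directions. Every path with three edges lies in exactly one hexagon, so each
edge lies in $pr\geq4$ hexagons. It also follows that deleting one vertex or
one edge leaves $\Lambda$ connected. Complementation exchanges the two sides
and the roles of $p$ and $r$, and preserves directions and hexagons.

Call an edge \emph{remote from $z$} if both of its ends are at distance at
least $3$ from $z$. Such edges exist: replace two elements of $z$ by two
elements outside $z$, and take any edge at the resulting vertex.

\begin{lemma}
\label{lem:bypass}
Let $f$ be remote from $z$, and let $e,e'$ be neighbors of $f$ at its two
different ends. Then $e$ lies in a hexagon that avoids $z$ and $e'$.
\end{lemma}
\begin{proof}
Let $y$ be at distance at least $2$ from both ends of $e$. A hexagon through
$e$ and $y$ contains a two-edge path from $y$ to the end of $e$ on the same
side. There is at most one such path, hence at most one such hexagon. Apply
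this to $y=z$ and to the end of $e'$ not on $f$. At least $pr-2>0$ hexagons
through $e$ remain.
\end{proof}

For a proper edge coloring $\sigma$, let $C(w)$ be the set of colors at $w$.
An edge $uv$ with exactly $q-1$ neighbors is frozen if and only if
\begin{equation}
 C(v)=\bigl([q]\setminus C(u)\bigr)\cup\{\sigma(uv)\}.
 \label{eq:frozen}
\end{equation}

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $\Pi=\Lambda-z$, and keep each deleted edge $yz$ as a pendant edge at
$y$. Suppose every edge of $\Pi$ is frozen in a proper $q$-edge-coloring of
this graph. Then there is a permutation $\pi$ of $[q]$ such that every edge
of direction $c$, including the pendant ones, has color $\pi(c)$.
\end{lemma}
\begin{proof}
Label a left vertex $w$ by $C(w)$ and a right vertex by its complement
$[q]\setminus C(w)$. By~\eqref{eq:frozen}, crossing an edge of $\Pi$ from
right to left adds its color to the label. So if a hexagon of $\Pi$ has
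successive colors $c_1,\ldots,c_6$, the multisets $\{c_1,c_3,c_5\}$ and
$\{c_2,c_4,c_6\}$ are equal. Properness gives $c_1=c_4$. Thus opposite edges
of a hexagon of $\Pi$ have equal colors.

By complementation, assume that $z$ is a $p$-set. Fix a direction $c$. Its
edges in $\Pi$ are indexed by the $p$-sets $S\neq z$ with $c\notin S$. Each
such set contains some $a\notin z\cup\{c\}$. The sets containing a given $a$
are linked by exchanges of single elements other than $a$. Each exchange
corresponds to opposite edges of a hexagon whose vertices all contain $a$,
and this hexagon avoids $z$. Since $p\geq2$, the families belonging to any
two choices of $a$ intersect. Hence all edges of $\Pi$ of direction $c$ have
one color $\pi(c)$.

A remote edge and its neighbors lie in $\Pi$ and carry all $q$ colors, so
$\pi$ is a permutation. Finally, consider the pendant edge at $y$ and an edge
$yy'$ of $\Pi$. All other neighbors of $yy'$ lie in $\Pi$. Since $yy'$ is
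frozen, the pendant edge has the one remaining color, as claimed.
\end{proof}

\subsection{The construction}

We enlarge $\Lambda$ in steps. Every vertex has a \emph{type} in
$V(\Lambda)$, and a vertex of type $z$ has exactly one neighbor of each type
adjacent to $z$. Edges inherit directions from the types of their ends. Put
$u^*=X^*$ and $v^*=X^*\cup\{c^*\}$. Initially the graph is $\Lambda$, and all
edges other than $u^*v^*$ are \emph{trunk edges}.

To \emph{insert a terminal of type $z$}, choose a trunk edge $uv$ with $u$ of
type $z$, and let $z'$ be the type of $v$. Choose another neighbor $z''$ of
$z$ in $\Lambda$. Add two copies $\Pi_1,\Pi_2$ of $\Lambda-z$, writing $y_i$
for the copy of $y$ in $\Pi_i$. Add two vertices $s,x$ of type $z$. Delete
$uv$ and add the edges
\begin{equation}
 uz'_1,\quad sv,\quad xz'_2,\qquad sz''_2,\quad xz''_1,\qquad
 sy_1,\quad xy_2\quad(y\sim z,\ y\neq z',z'').
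 \label{eq:insert}
\end{equation}
The vertex $x$ is the new terminal. The edges $uz'_1$ and $sv$ replace $uv$
as trunk edges, so a suitable trunk edge is always available.

For each stub, insert a terminal on the side opposite to the stub's vertex,
of the type $z$ for which $[q]\setminus D(z)$ is the list of the stub. Insert
one more terminal $x^*$, of type $v^*\setminus\{c'\}$ for some $c'\in X^*$.
Then cut $u^*v^*$ into two pendant edges of direction $c^*$, one at $u^*$ and
one at $v^*$. Call the result $\Gamma$.

To form $H$, identify the loose end of each stub with its terminal, identify
the pendant edge at $u^*$ with the bolt, and attach the pendant edge at $v^*$
to $x^*$. Every terminal gains exactly one edge. At a terminal $x$, the set
$C(x)$ will exclude the color of this additional edge. Let $\sigma_0$ color
every edge of $\Gamma$ except the bolt by its direction.

An edge of $\Gamma$ is \emph{tight} if it is not one of the two pendant edges
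and does not meet a terminal. A tight edge has exactly $q-1$ neighbors in
$H$. The tight edges form a connected graph. Indeed, $\Lambda-u^*v^*$ is
connected, and each insertion replaces an edge by a connected graph: the
$\Pi_i$ are connected, and $s$ is adjacent to both because $z$ has degree at
least $3$.

\subsection{Frozen and unfrozen tight edges}

\begin{lemma}
\label{lem:all-frozen}
Suppose every tight edge is frozen in a proper coloring $\sigma$ of $H$. Then
there is a permutation $\pi$ such that the bolt has color $\pi(c^*)$, and
$C(w)=\pi(D(z))$ whenever $w$ is a terminal or an end of a trunk edge and has
type $z$.
\end{lemma}
\begin{proof}
The statement concerns only the induced coloring of $\Gamma$. We use
induction on the number of insertions. If there are none, apply
Lemma~\ref{lem:rigid} with $z=v^*$, and use~\eqref{eq:frozen} to determine
$C(v^*)$.

Otherwise consider the last insertion, in the notation
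of~\eqref{eq:insert}. Lemma~\ref{lem:rigid} gives permutations $\pi_1,\pi_2$
for $\Pi_1,\Pi_2$. Apply~\eqref{eq:frozen} to $uz'_1$ and to an edge from $s$
to each $\Pi_i$. This gives
\[
 C(u)=\pi_1(D(z))=C(s)=\pi_2(D(z))=:Q.
\]
The edges leaving $\Pi_1$ and $\Pi_2$ therefore carry each color of $Q$
exactly twice. The $|Q|$ of them that end at $x$ have distinct colors, so
$C(x)=Q$. The others carry each color once. They are $uz'_1$ and the edges at
$s$ other than $sv$. Since $C(s)=Q$, we get $\sigma(uz'_1)=\sigma(sv)$, and
then $C(z'_1)=C(v)$ by~\eqref{eq:frozen}.

Undo the insertion and give $uv$ this common color. The color sets of the
remaining vertices do not change, and $uv$ satisfies~\eqref{eq:frozen}. The
induction hypothesis now applies. Its permutation also works for $x$, $s$
and $z'_1$, by the equalities just proved.
\end{proof}

\begin{lemma}
\label{lem:unfrozen}
Proper colorings of $H$ with an unfrozen tight edge exist, and they all lie
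in one component.
\end{lemma}
\begin{proof}
Fix one insertion, with type $z$ and copies $\Pi_1,\Pi_2$. Choose an edge
$f_i$ of $\Pi_i$ remote from $z$. For neighbors $e,e'$ of $f_i$ at different
ends and a color $c$, call
\[
 \{\sigma\in\Omega:\sigma(e)=\sigma(e')=c\}
\]
an \emph{$f_i$-class}.

If an unfrozen tight edge is adjacent to a frozen tight edge, a move at the
first unfreezes the second. Following a path of tight edges, we can therefore
make $f_1$ unfrozen. Two of its $q-1$ neighbors then have the same color, and
they lie at different ends. So every coloring with an unfrozen tight edge is
connected to an $f_1$-class.

We next show that each $f_i$-class is connected. Pin $e$ and $e'$ to $c$, and
remove $c$ from the lists of their neighbors. By Lemma~\ref{lem:bypass}, the
other tight edges still form a connected graph. Order the unpinned edges in
four groups.
\begin{enumerate}
\item The tight edges, starting with $f_i$, so that each later one has an
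earlier neighbor. The edge $f_i$ has a list of size $q-1$ and $q-3$ unpinned
neighbors. Every other tight edge has at most $q-2$ neighbors that are later
or pinned.
\item The edges of~\eqref{eq:insert} at terminals. Such an edge $xy$ has $q$
neighbors. At least two of them are tight edges at $y$. These are unpinned,
because $f_i$ is remote, and hence earlier.
\item The stubs, the bolt, and $v^*x^*$. Their later neighbors all meet one
vertex of $K$, so there are at most $q-2$ of them.
\item The edges of $K$. Each has at most $3\leq q-2$ neighbors in $K$.
\end{enumerate}
Edges in the last three groups have no pinned neighbors.
Lemma~\ref{lem:order} shows that the class is nonempty and connected.

Finally, every $f_1$-class meets every $f_2$-class. To see this, pin all four
edges, which are pairwise disjoint. Each lies in a hexagon of its own $\Pi_i$
avoiding the other three. The unpinned tight edges are thus connected, and
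the same ordering, started at $f_1$, gives a proper extension. Hence all
classes lie in one component. In each $f_i$-class the edge $f_i$ is unfrozen,
which proves existence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
The size bound and (a) are immediate from the construction.

For (b), the colors that $\sigma_0$ leaves free at the terminal of a stub
form the list of that stub. Those left free at $u^*$ form the list of the
bolt. The edge $v^*x^*$ has color $c^*\notin C(x^*)$. It is frozen, because
$C(v^*)=v^*$ and $C(x^*)\supseteq[q]\setminus v^*$. While the bolt has color
$c^*$, every other edge outside the lock sees all other colors among its
neighbors in $\Gamma$. This proves (b).

For (c), Lemma~\ref{lem:unfrozen} shows that colorings exist. Suppose the
lock is solvable, and let every tight edge be frozen in $\sigma$. By
Lemma~\ref{lem:all-frozen}, after renaming colors, $\sigma$ restricts to a
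closed state, and the edges outside the lock impose exactly the prescribed
lists. Make moves in the lock until the bolt first changes color. This
unfreezes the tight edges at $u^*$. So $\Omega$ is connected by
Lemma~\ref{lem:unfrozen}.

Conversely, suppose a closed state $\omega$ cannot be opened. By (b), every
coloring reachable from $\omega\cup\sigma_0$ extends $\sigma_0$. Permuting
the colors gives an unreachable coloring.
\end{proof}

\section{An exponentially small spectral gap}
\label{sec:gap}

Fix a $p$-set $X$ and distinct colors $c_1,c_2,c_3\notin X$. For $k\geq1$,
form a multigraph on $v_0,u_1,v_1,\ldots,u_k,v_k$, whose edges we call
\emph{links}. Join $v_{i-1}$ to $u_i$ by one link labeled $c_3$. Join $u_i$ to
$v_i$ by two links, labeled $c_1$ and $c_2$. Define capacities
$\kappa(u_i)=2$ and $\kappa(v_i)=1$.

Let $K$ be obtained by subdividing each link once, with the midpoints on the
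right. Give each left vertex $w$ exactly $p-\kappa(w)$ stubs with list $X$.
Give the midpoint of a link labeled $c$ exactly $r$ stubs with list
$[q]\setminus(X\cup\{c\})$. Put the bolt at $v_k$, with $X^*=X$ and
$c^*=c_3$. Total degrees are at most $p+2$ on the left and $r+2$ on the
right. Both bounds are at most $q-1$, so this is a lock.

The stubs at a midpoint exhaust their list. Each half of a link labeled $c$
therefore has a color in $X\cup\{c\}$. Say that $w$ \emph{holds} a link if
the half at $w$ has a color in $X$. Every link is held by at least one end,
and $w$ holds at most $\kappa(w)$ links. There are $3k$ links and the total
capacity is $3k+1$. Hence a closed state is of one of two kinds:
\begin{enumerate}
\item[(i)] Every link is held once. One vertex $w$, the \emph{vacancy}, holds
$\kappa(w)-1$ links, and all others are at capacity.
\item[(ii)] One link is held twice, and every vertex is at capacity.
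\end{enumerate}
The bolt can move exactly when the state is of kind (i) with vacancy $v_k$.

\begin{lemma}
\label{lem:count}
The bolt can move in at most a $2^{-k}$ fraction of the closed states.
\end{lemma}
\begin{proof}
Fix an assignment of links to holders as in (i). At each left vertex, either
$p$ or $p-1$ edges receive distinct colors from $X$, which can be done in
$p!$ ways. The stubs at each midpoint can be colored in $r!$ ways. There are
no other constraints, since the labels at a left vertex are distinct and no
link at $v_k$ has label $c_3$. So every such assignment comes from the same
number of closed states.

If the vacancy is $v_k$, the assignment is forced, starting from $v_0$: each
$v_{i-1}$ holds $v_{i-1}u_i$, and each $u_i$ holds both links to $v_i$. If
the vacancy is $v_0$, there are $2^k$ assignments: each $u_i$ holds
$v_{i-1}u_i$ and either one of the links to $v_i$, and $v_i$ holds the other.
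\end{proof}

\begin{lemma}
\label{lem:solvable}
This lock is solvable.
\end{lemma}
\begin{proof}
In a state of kind (ii), recolor one half of the doubly held link with its
label. So assume the state is of kind (i), with vacancy $w$. Orient every
link toward its holder.

The vacancy can be moved along any link oriented from $w$ to a vertex $w'$.
Exactly one color $h\in X$ is absent at $w$. If the half of the link at $w'$
has color $h$, first recolor to $h$ one of the $p-1\geq1$ edges at $w$ that
have colors in $X$. This move is legal, since that edge is a stub or a half
whose other half has a color outside $X$. We may thus assume that the absent
color differs from the color of the half at $w'$. Give the absent color to
the half at $w$, and then recolor the half at $w'$ with its label. The link
is now reversed and the vacancy is $w'$.

Let $W$ be the set of vertices reachable from $w$ by directed paths. Every
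link meeting $W$ is held in $W$, so exactly $\kappa(W)-1$ links meet $W$. If
$v_k\notin W$, the assignment with vacancy $v_k$ from the previous proof
exhibits $\kappa(W)$ distinct links meeting $W$, a contradiction. Hence we
can move the vacancy to $v_k$ along a simple directed path, and then move the
bolt.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=\lfloor(q-1)/2\rfloor$ and $r=\lceil(q-1)/2\rceil$, and apply
Theorem~\ref{thm:embedding}. The resulting graph has $O_q(k)$ edges and a
connected coloring space. Its line graph has maximum degree at most
$p+r+2=q+1$, and its own maximum degree is at most
$\lceil(q+1)/2\rceil+1$.

Add a disjoint double star whose centers have degrees
$\lfloor\Delta/2\rfloor+1$ and $\lceil\Delta/2\rceil+1$. These are at most
$q-1$, so its coloring space is connected by Lemma~\ref{lem:order}, with the
central edge last. Add isolated edges to reach exactly $n$ edges, taking $k$
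as large as possible. Then $k=\Omega_q(n)$, both maximum degrees are as
stated, and $P_\GL$ is irreducible.

Let $S$ be the set of colorings that extend $\sigma_0$ and restrict to a
closed state. A nontrivial permutation of the colors maps $S$ to a disjoint
set, so $\mu(S)\leq1/2$. By Theorem~\ref{thm:embedding}(b), the chain can
leave $S$ only by moving the bolt. Lemma~\ref{lem:count} gives
\[
 \gap(P_\GL)\leq\frac{\cE(\mathbf 1_S,\mathbf 1_S)}{\Var_\mu(\mathbf 1_S)}
 \leq\frac{2^{-k}\mu(S)/n}{\mu(S)/2}=\frac{2^{1-k}}n.
\]
Together with~\eqref{eq:standard}, this proves~\eqref{eq:main}.
\end{proof}

\section{Exponential diameter}
\label{sec:diameter}

Let $q\geq8$, $p=\lfloor q/2\rfloor-1\geq3$ and $r=\lceil q/2\rceil\geq4$. In
this section every left vertex of $K$ has $p$ stubs with a common list, and
every right vertex has $r$ stubs with a common list. The stubs never move.
They leave a \emph{free set} $M$ of $r+1$ colors at a left vertex, and a free
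set $N$ of $p+1$ colors at a right vertex. We may choose these sets
arbitrarily, and an edge of $K$ has effective list $M\cap N$. The bolt
behaves in the same way, with $N=X^*\cup\{c^*\}$ at its loose end.

\subsection{Wires and gates}

A \emph{frame} for an edge is a tuple $(M,N,a,b)$, where $M,N$ are the free
sets at its ends and $M\cap N=\{a,b\}$ with $a\neq b$. The edge is \emph{on}
when it has color $a$ and \emph{off} when it has color $b$. A \emph{wire} is a
path of framed edges in which each edge's on color is the previous edge's off
color, and consecutive lists share no other color. The only constraint along
a wire is that an edge can be on only if the previous edge is on.

\begin{lemma}
\label{lem:wire}
Given two disjoint framed edges with a chosen end of each, one can join these
ends through $O_q(1)$ new vertices so as to form a wire from the first edge
to the second.
\end{lemma}
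\begin{proof}
A wire can always be prolonged in either direction, since free sets have at
least three colors. So assume the chosen ends are the left end of the first
edge and the right end of the second. A \emph{double step} is a passage
\[
 (M,N,a,b)\longrightarrow(M,N',b,c)\longrightarrow(M',N',c,c'),
 \qquad c\neq a,\quad c'\neq b.
\]
Here $c'\notin M$, so $\{c,c'\}$ is disjoint from $\{a,b\}$. We show that
every frame is reachable from every other by double steps.

The symmetric group on $[q]$ acts transitively on frames and preserves double
steps. Fix $F=(M,N,a,b)$, and let $W$ be the set of permutations $g$ for
which $gF$ is reachable from $F$. This set is closed under products, so it is
a subgroup. Consequently reachability is an equivalence relation, and
equivalent frames have the same group $W$.

Frames differing only in $N$ have a common successor. Frames differing only
in $M$ have a common predecessor. So $W$ contains all permutations supported
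on $[q]\setminus M$ and all those supported on $[q]\setminus N$. These two
sets cover $[q]\setminus\{a,b\}$, and they intersect because
$|M\cup N|=q-1$. Thus $W$ contains every permutation fixing $a$ and $b$. The
same argument at a successor of $F$ shows that $W$ contains every permutation
fixing $c$ and $c'$. As $q\geq5$, these generate the symmetric group.

The number of frames depends only on $q$, which bounds the length of the
wire. Starting with two arbitrary double steps ensures that it passes through
new vertices.
\end{proof}

We use three gates. A pair $(a,b)$ denotes a framed edge with on color $a$
and off color $b$.
\begin{itemize}
\item A \emph{variable gate} has two outputs $(1,2)$ and $(1,3)$ at a common
left vertex. They cannot both be on.
\item A \emph{copy gate} has a central edge $(1,2)$. At its left end are an
input $(3,1)$ and an output $(2,4)$. At its right end is an output $(2,5)$.
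An output can be on only if the central edge is on, which in turn requires
the input to be on.
\item A \emph{clause gate} has a central edge with list $\{1,2,3\}$. At its
left end are inputs $(4,1)$ and $(5,2)$. At its right end is an input
$(6,3)$. The central edge can have color $i$ only if the $i$th input is on.
\end{itemize}
The gates impose no other constraints. Suitable free sets exist because
$|M|\geq5$, $|N|\geq4$ and $|M|+|N|=q+1$. At the outer end of each input or
output, choose any free set that completes its frame.

\subsection{Simulating a formula}

Let $\Phi$ be a CNF formula with at most three literals per clause and no
clause containing opposite literals. Its \emph{solution graph} joins
satisfying assignments that differ in one variable. Fix a variable $t$, and
call a solution \emph{final} if $t=1$.

\begin{lemma}
\label{lem:formula}
There is a lock with $O_q(|\Phi|)$ edges, of total degree at most $p+3$ on
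the left and $r+2$ on the right, that is solvable if and only if every
solution of $\Phi$ is connected to a final solution. If some solution is at
distance $\ell$ from the set of final solutions, then some closed state needs
at least $\ell$ moves to open.
\end{lemma}
\begin{proof}
Repeat literals so that every clause has three. Take a variable gate for each
variable, with one output for each of its literals, and a clause gate for
each clause. Use copy gates and wires to connect each literal to its
occurrences. Also connect the literal $t$ to the left end of the bolt, which
is a framed edge with off color $c^*$. The degree bounds hold, and both are
at most $q-1$.

The framed edges belonging to a literal form a rooted tree of implications,
whose root is an output of the variable gate. In a state, an edge of this
tree can be on only if its parent is on. Opposite roots are not both on. Each
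clause gate selects an input that is on.

Say that a state \emph{represents} an assignment $\xi$ if every literal whose
root is on is true in $\xi$. Every state represents some assignment, and each
assignment it represents satisfies $\Phi$. An open state represents only
final solutions. Every solution is represented by a closed state: turn on the
trees of its true literals, except for the bolt, and let each clause select a
true literal.

Suppose a state represents $\xi$ and one move is made. The new state fails to
represent $\xi$ only if the move turns on the root of a false literal. The
opposite root is then off, so the new state represents $\xi$ with that
variable flipped. Hence an opening sequence of length $\ell$ gives a path of
length at most $\ell$ from $\xi$ to a final solution. This proves the
distance claim and one implication.

For the other, suppose a state represents $\xi$, and let $\xi'$ be an
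adjacent solution. Turn on the trees of all literals true in $\xi$, starting
from the roots. Every clause contains a literal that is true in both $\xi$
and $\xi'$; move its central edge to select that literal. Now turn off the
tree of the literal that becomes false, starting from the leaves. The
resulting state represents $\xi'$. In this way we reach a state representing
a final solution, and turning on the tree of $t$ opens the lock.
\end{proof}

\begin{lemma}
\label{lem:long}
For every $k\geq2$ there is such a formula of size $O(k)$ in which every
solution is connected to a final solution, and some solution is at distance
at least $2^k$ from all final solutions.
\end{lemma}
\begin{proof}
Use variables $x_i,y_i,z_i$ for $1\leq i\leq k$, with $t=y_k$. The clauses
are
\[
 x_i\vee\bar y_i,\qquad \bar z_i\vee\bar x_i,\qquad \bar z_i\vee z_{i-1},
 \qquad \bar x_i\vee y_i\vee y_{i-1},\qquad \bar x_i\vee y_i\vee z_{i-2},
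\]
omitting those with an index below $1$. Put $w_i=x_i+y_i\in\{0,1,2\}$, which
determines $(x_i,y_i)$. A word $w$ comes from a solution exactly when it is
\emph{admissible}, meaning that $w_i=1$ with $i\geq2$ forces
$w_1\cdots w_{i-1}=0^{i-2}2$.

Join admissible words that differ by $1$ in a single coordinate. By induction
they form a path from $0^k$ to $0^{k-1}2$. Indeed, the words ending in $0$
and those ending in $2$ form two copies of the previous path, and their far
ends are joined through $0^{k-2}21$. The length is therefore $2^{k+1}-2$, and
the nearest word with $w_k=2$ is at distance $2^k$ from $0^k$. This proves
the distance bound for the all-zero solution.

It remains to lift each step $w\to w'$ of this path. In a solution over $w$,
the vector $z$ is $1^j0^{k-j}$. The allowed values of $j$ form an interval:
$j$ is at most the number of leading zeros of $w$, and $j\geq i-2$ if
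$w_i=1$. If $w_i=1$ or $w'_i=1$, then admissibility forces $w$ and $w'$ to
agree before position $i$. So the number of common leading zeros is allowed
for both words. Change $j$ to this value one step at a time, and then flip
the appropriate $x_i$ or $y_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}]
Combine Lemmas~\ref{lem:long} and~\ref{lem:formula} with
Theorem~\ref{thm:embedding}. The resulting graph has $O_q(k)$ edges, a
connected coloring space, and maximum degree at most $\lceil q/2\rceil+2$.
Its line graph has maximum degree at most $p+r+3=q+2$. By
Theorem~\ref{thm:embedding}(b), some coloring $\omega\cup\sigma_0$ needs at
least $2^k$ moves before an edge outside the lock can change. Its distance to
any nontrivial permutation of itself is thus at least $2^k$.

Pad the graph as in the proof of Theorem~\ref{thm:main}, so that
$k=\Omega_q(n)$. For fewer than $2^k$ steps, the chain started from an
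extension of $\omega\cup\sigma_0$ stays among the extensions of $\sigma_0$,
which have measure at most $1/2$. Hence $t_\mix(P_\GL,1/4)\geq2^k$. The gap
bound in~\eqref{eq:main} follows from~\eqref{eq:standard}, after decreasing
$c_q$.

Irreducibility can be decided in polynomial space by Savitch's theorem. For
hardness, we use the theorem of~\cite{GKMP} that connectivity of the solution
graph of a $3$-CNF formula $\Psi$ is PSPACE-complete. Discard clauses with
opposite literals, and set
\[
 \Phi(x,y,t)=\Psi(x)\wedge\Psi(y)\wedge
 \bigwedge_i(\bar t\vee\bar x_i\vee y_i)\wedge(\bar t\vee x_i\vee\bar y_i).
\]
A solution $(x,y,t)$ is connected to a final solution exactly when $x$ and
$y$ lie in the same component for $\Psi$. Lemma~\ref{lem:formula} and
Theorem~\ref{thm:embedding}(c) complete the reduction, which takes polynomial
time for fixed $q$.
\end{proof}

\section{Polynomial mixing with one extra color}
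\label{sec:upper}

We return to vertex colorings of $G$, under the hypotheses of
Theorem~\ref{thm:upper}. Note that $4\leq q\leq n$. Exponents written $O(1)$
are absolute. A \emph{local pair} is a triple $(\xi,\xi',B)$, where $B$
consists of one vertex or two adjacent vertices, and the proper colorings
$\xi,\xi'$ agree outside $B$.

\begin{lemma}
\label{lem:local}
The two colorings of each local pair can be joined by $n^{O(1)}$ moves, in
such a way that every coloring lies on the routes of at most $n^{O(1)}$ local
pairs.
\end{lemma}
\begin{proof}
Work in the component of $G$ containing $B$. By irreducibility, every
coloring has an unfrozen vertex in this component. A vertex at distance at
least $2$ from $B$ has the same moves in $\xi$ and $\xi'$.

Suppose first that some such vertex is unfrozen, and let $y_0$ be one closest
to $B$. Follow a shortest path toward $B$, fixed in advance for each
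$(y_0,B)$. Let $y_0,\ldots,y_\ell$ be its part ending at distance $2$ from
$B$. The vertices $y_1,\ldots,y_\ell$ are frozen. If $\ell\geq1$, make a move
at $y_0$, and then give $y_i$ the old color of $y_{i-1}$ for
$i=1,\ldots,\ell-1$. Each move is legal, since the path is induced and
$y_{i-1}$ was the only neighbor of $y_i$ with that color. This \emph{shift}
is valid for both $\xi$ and $\xi'$, and leaves $y_\ell$ unfrozen in both. Let
$R$ consist of $B$, $y_\ell$, and a vertex adjacent to $y_\ell$ and to $B$.

Otherwise, each of $\xi$ and $\xi'$ has an unfrozen vertex within distance
$1$ of $B$. Let $R$ consist of $B$ and these two vertices, and let the shift
be empty.

Fix $b\in B$. If $d_G(b)\geq3$, add three neighbors of $b$ to $R$. Now
$|R|\leq7$, the graph $G[R]$ is connected, and $R$ contains no shifted
vertex. The two shifted colorings agree outside $R$. Pinning those colors
leaves each $v\in R$ a list of size at least $d_{G[R]}(v)+1$, and each of the
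two colorings has an unfrozen vertex in $R$.

If $d_G(b)\geq3$, Theorem~\ref{thm:brooks} connects them by moves in $R$. If
$d_G(b)\leq2$, the list of $b$ has size at least $d_{G[R]}(b)+2$, because
$q\geq4$. Then Lemma~\ref{lem:order} connects them, with $R$ ordered by
distance from $b$ in $G[R]$. A shortest connection has at most $q^7$ moves.
The route consists of the shift, this connection, and the reverse shift.

Given a coloring on the route, record $B$, $R$, $y_0$, the restrictions of
$\xi$ and $\xi'$ to $R$, the number of currently shifted vertices, and the
old color of the last of them. The old color of any other shifted vertex is
the current color of its successor. These data therefore determine $\xi$ and
$\xi'$, and they take $n^{O(1)}$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Line graphs have no induced claw, so an $\alpha$-tree $T$ of $\sigma$ is an
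induced path $v_1,\ldots,v_k$. Put $\sigma_0=\sigma$ and
$\sigma_{k+1}=\sigma^{\alpha,T}$. For $1\leq j\leq k$, obtain $\sigma_j$ from
$\sigma$ by exchanging the two colors on $v_1,\ldots,v_{j-1}$ and giving
$v_j$ the least color then absent from its neighbors. Such a color exists
because $q=\Delta+1$. Each $\sigma_j$ is proper, and consecutive colorings
form a local pair. Concatenate their routes from Lemma~\ref{lem:local}.

For $1\leq j\leq k$, we can recover $(\sigma,\alpha,T)$ from $\sigma_j$
together with $\alpha$, $v_j$, $\sigma(v_j)$, and $v_{j-1}$ if $j>1$. Indeed,
the exchanged vertices form the component of $v_{j-1}$ in the subgraph of
$G-v_j$ that $\sigma_j$ colors with $\alpha$. Every local pair on the route
contains such a $\sigma_j$. Hence the concatenated routes have length
$n^{O(1)}$, and each coloring lies on $n^{O(1)}$ of them.

Apply the Cauchy--Schwarz inequality along these routes
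in~\eqref{eq:tree-poincare}. The measure $\mu$ is uniform, and each move has
probability at least $1/(nq)$ under $P_\GL$. We obtain
$\Var_\mu(\varphi)\leq n^{O(1)}\cE(\varphi,\varphi)$. The mixing bound
follows from~\eqref{eq:standard} and $|\Omega|\leq q^n$.
\end{proof}

\section{Limitations and further questions}
\label{sec:questions}

Question~\ref{q:main} remains open for $q=\Delta$. We also do not know
whether a connected coloring space of a line graph can have exponential
diameter when $q=\Delta-1$.

Our lower bounds concern single-site moves from the worst initial coloring.
They do not exclude fast convergence from a suitably chosen start, or
efficient sampling by other algorithms. Finally, the graph $\Lambda$ that we
use has size exponential in $q$, so the constant $c_q$ given by the proof is
at most exponentially small in $q$. We have not tried to optimize it.

\end{document}
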